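# Near-Minimax Regret of Federated Non-Stochastic Bandits When Devices Prefer Different Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much federation can help $M$ devices that sense $K$ channels for $T$ rounds, when each device has its own non-stochastic rewards in $[0,1]$ and messages are allowed after every round. Regret is averaged over devices and measured against the best assignment of channels to devices that uses at most $s\le\min\{K,M\}$ distinct channels. If the rewards are fixed in advance and $s$ is known, the minimax regret is $\min\{T,\sqrt{sT(1+K/M)}\}$, up to a factor $O(\log^{9/2}(MKT))$. If the rewards can react to past choices and $T\ge K\ge3$, then $s=2$ already forces regret $\Omega(\sqrt{KT})$ for any number of devices, although $s=1$ retains the federated speedup. We also show that the per-device guarantee stated for the federated EXP3 algorithm (F-EXP3) is false.**

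***Index Terms*—Federated Learning, Non-Stochastic Multi-Armed Bandit, Minimax Regret, Personalization, Channel Sensing.**

## I. Introduction

Devices in different parts of a cell experience different interference, so they need not agree on the best channel. Khawam et al. [1] model this with non-stochastic bandits and propose F-EXP3, which averages the devices' EXP3 weights [2] at a base station. Their theorem compares each device with *its own* best channel, but their proof compares all devices with *one* channel. The stated bound, of order $\sqrt{KT\log K}$, also shows no gain from the number $M$ of devices.

In this paper, we study the whole range between these two benchmarks. The comparator chooses $s$ channels and gives each device one of them. This suits a cell in which a few channels serve all locations well. We assume nothing else about the rewards. Devices that share a best channel may have unrelated reward sequences.

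The literature on cooperative non-stochastic bandits mainly concerns $s=1$ [3]–[5], where the rate on a complete network is $\sqrt{T(1+K/M)}$ up to logarithms. Our benchmark comes from Abernethy et al. [6], who assume full information. The closest bandit result is by Azizi et al. [7]. Their $M$ tasks arrive one after another, so the learner can draw on completed tasks, and their agnostic bound per task is $\tilde O(s^{3/2}\sqrt T+T(s^4K/M)^{1/3})$. For concurrent users with stochastic rewards, Pal et al. [8] obtain the optimal order for a constant number of clusters under incoherence conditions. Baby and Pal [9] obtain gap-dependent bounds under a low-rank model. For concurrent devices with arbitrary non-stochastic rewards and $s\ge2$, we know of no earlier bound that improves on learning alone.

We prove that, for rewards fixed in advance, no protocol has worst-case regret below order $\min\{T,\sqrt{sT(1+K/M)}\}$. We also give a protocol that attains this rate up to logarithms when $s$ is known. For $T\ge K$, federation therefore divides the regret by $\sqrt{\min\{K,M\}/s}$, up to logarithms. A second lower bound shows that against reactive interference, with $T\ge K\ge3$, this gain is lost as soon as $s=2$.

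Section II sets up the model. Section III states the lower bounds, and Section IV gives the matching algorithm. Section V concludes, and the Appendix contains the proofs.

## II. Network Model and Problem Formulation

There are $M\ge1$ devices, $K\ge2$ channels and $T$ rounds. In round $t$, device $m$ senses one channel $k_t^m$ and observes only its reward $r^m_{k^m_t}(t)\in[0,1]$. As in [1], there are no collisions, and a reward can be read as one minus the normalized interference power. After each round, the devices may exchange arbitrary messages through a server. Device $m$ earns $G^m=\sum_t r^m_{k_t^m}(t)$.

Rewards are *oblivious* if all values $r^m_k(t)$ are fixed before the first round. They are *reactive* if the rewards of round $t$ may be randomized functions of the choices made before round $t$.

An *$s$-plan* is a map $\sigma:\{1,\dots,M\}\to\{1,\dots,K\}$ that takes at most $s$ values. We define

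$$R_T(s):=\max_{s\text{-plans }\sigma}\ \frac1M\sum_{m=1}^M\mathbb E\Big[\sum_{t=1}^T r^m_{\sigma(m)}(t)-G^m\Big].\tag{1}$$

In the reactive case, the plan is evaluated on the rewards generated during the actual run. For oblivious rewards, $R_T(\min\{K,M\})$ is the mean regret $R_T$ of [1].

For a sequence $g$ and an interval $J$ of rounds, we write $g(J)=\sum_{t\in J}g(t)$ and $g[t]=g(\{1,\dots,t\})$, with $g[0]=0$.

## III. Limits of Federation

### A. A Counterexample for F-EXP3

*Example 3.1:* Take the interference model of [1] with two devices, two channels and two neighboring base stations. Use unit powers and gains, noise power $P_N$, path-loss exponent 3 and no fading. Station $j$ always occupies channel $j$. Device $m$ is at distance 1 from station $m$ and at distance 2 from the other station.

The devices then prefer opposite channels, each by the margin $\Delta=7/(8(2+P_N))$. F-EXP3 gives both devices the same sampling distribution in every round, so $R_T=\Delta T/2$ for every choice of its parameter. This contradicts the $O(\sqrt T)$ bound given by [1, Theorem 3.1].

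### B. Oblivious Interference

*Theorem 3.2:* Let $1\le s\le\min\{K,M\}$. For every protocol, there are oblivious rewards such that

$$R_T(s)\ge\frac1{50}\min\Big\{T,\sqrt{sT(1+K/M)}\Big\}.\tag{2}$$

At $s=\min\{K,M\}$, the right side is at least $\frac1{50}\min\{T,\sqrt{KT}\}$. Over arbitrary rewards, the order claimed in [1] thus cannot be improved by more than $\sqrt{\log K}$, and isolated EXP3 learners already attain it.

### C. Reactive Interference

Reactivity is harmless when $s=1$. Let all devices sample independently from one exponential-weights distribution $p$, updated with the average of their importance-weighted loss estimates. This average has conditional second moment at most $1+1/(Mp_k)$ on channel $k$. The usual analysis then gives $R_T(1)\le\sqrt{2T(1+K/M)\ln K}$, in line with [3], [5]. One more channel in the plan changes the answer.

*Theorem 3.3:* Let $T\ge K\ge3$. For every $M$ and every protocol, there are reactive rewards such that

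$$R_T(2)\ge\sqrt{KT}/4096.\tag{3}$$

Isolated EXP3 learners match (3) up to a factor $O(\sqrt{\log K})$.

## IV. Attaining the Oblivious Limit

We call our protocol Probe-and-Report EXP3 (PR-EXP3). Each device runs a bandit algorithm on a small, changing sample of channels. It also probes a second sample and reports the channels that clearly beat its own performance. The server makes reported channels more likely to be sampled.

The local update is in the style of EXP3.S and EXP3.P [2]. Dyadic windows and randomly scheduled checks are familiar from [12], [13]. The server's reweighting follows Clarkson's idea [10], and Lemma 6.3 adapts the double-sampling argument for $\varepsilon$-nets [11].

### A. The Device Algorithm

Set

$$\lambda=\lceil5\log_2(2MKT)\rceil,\qquad n=\lceil s(164\lambda^3+K/M)\rceil,$$

$$D=\lceil\sqrt{8nT}\rceil,\qquad\eta=1/D,\qquad C=2\lambda D.$$

If $C>T$, the devices may play arbitrarily, since the regret bound below is then trivial. Assume $C\le T$.

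Let $Q$ be the least integer with $2^{Q-1}D\ge T$, and put $A=41QC$. For each *scale* $j=0,\dots,Q-1$, put $L_j=2^jD$ and $\rho_j=L_j/D^2$. The *windows* of scale $j$ are the consecutive blocks of $L_j$ rounds, with the last one truncated at $T$. Since $L_{Q-1}<2T$, we have $n\sum_j\rho_j\le1/2$.

At every scale, a device has $n$ *play slots* and $n$ *probe slots*. A slot holds one channel throughout each window of its scale. Let $x_i(t)$ be the reward of the channel held by play slot $i$ in round $t$.

The device keeps a distribution $p(t)$ on its $nQ$ play slots, initially uniform, and we write $u_i(t)=\eta/p_i(t)$. It also cuts time into *segments*, the first of which starts in round 1.

**Algorithm 1** Round $t$ at any device

1. Every slot whose window begins at $t$ draws a channel independently from the server's distribution $q(t)$. If it is a probe slot, it starts a probe with statistic $Z=0$.
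2. Independently draw the *type* of the round. It is "learning" with probability $1/2$, is "$i$" with probability $\rho_j$ for each probe slot $i$ of scale $j$, and is "idle" otherwise.
3. If the type is a probe slot whose probe is running, sense that slot's channel. Otherwise, draw a play slot from $p(t)$ and sense its channel.
4. Set $\hat x_i(t)=2x_i(t)/p_i(t)$ if this is a learning round and play slot $i$ was drawn. Set $\hat x_i(t)=0$ otherwise. Compute
$$f_i(t)=1+\eta\hat x_i(t)+4\eta u_i(t),\qquad W(t)=\sum_ip_i(t)f_i(t),$$
$$p_i(t+1)=p_i(t)f_i(t)/W(t),\qquad b(t)=D\ln W(t).$$
5. Let $[a,t]$ be the current segment. Close it if $u_i([a,t])\ge C$ for every play slot $i$ that has a window containing $[a,t]$. The next segment then starts at $t+1$. Set $h(t)=b(t)-C$ if a segment closes, and $h(t)=b(t)$ otherwise.
6. For each running probe, of scale $j$ say, add $\hat r(t)-h(t)$ to $Z$. Here $\hat r(t)$ is the sensed reward divided by $\rho_j$ if the type is that probe's slot, and is $0$ otherwise.
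   - If $Z>17C$, report the probe's channel and stop the probe.
   - Otherwise, if $Z<-A-C$ or the window ends, stop the probe silently.

### B. The Server Algorithm

**Algorithm 2** Round $t$ at the server

1. Let $N_k$ count all earlier reports of channel $k$. Let $\omega_k$ be the largest power of two not exceeding $1+N_k$.
2. Broadcast $q_k(t)=\omega_k/\sum_l\omega_l$, and then collect the reports of round $t$.

*Theorem 4.1:* For every $s\ge1$ and all oblivious rewards, PR-EXP3 run with parameter $s$ satisfies

$$R_T(s)\le410\lambda^3D=O\Big(\log^{9/2}(MKT)\sqrt{sT(1+K/M)}\Big).\tag{4}$$

The devices send at most $M(2\lambda+\sqrt T)$ reports in expectation, each consisting of one channel index.

The proof balances two effects. First, a probe influences nothing else until it reports. A channel that a device is missing therefore gets reported at a rate proportional to its weight. Second, reports of other channels dilute that weight, but many reports can occur only if many segments close. Each closed segment lowers the hurdle $h$ by $C$ without lowering the device's earnings, and this surplus pays for the dilution.

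## V. Conclusion

For oblivious rewards and known $s$, Theorems 3.2 and 4.1 determine the minimax regret up to logarithms. With $M=K\ge3$, $s=2$ and $T\ge K$, the regret is $\tilde O(\sqrt T)$ against oblivious interference and $\Omega(\sqrt{KT})$ against reactive interference. Our constants are large, so PR-EXP3 establishes the achievable rate and is not tuned for practice. The exact logarithmic factor and adaptation to an unknown $s$ remain open.

## VI. Appendix

### A. Proof of Theorem 3.2

We adapt the argument of [2]. Split the devices into groups. Each group independently receives a hidden channel, uniform among the first $K'\ge2$ channels. All rewards are independent Bernoulli variables, with mean $1/2+\epsilon$ on the group's hidden channel and $1/2$ elsewhere, where $\epsilon\le1/4$.

Fix a group of size $M'$ and the hidden channels of all other groups. Let $S_k$ count the group's plays of channel $k$. Let $\mathbb E_k$ refer to hidden channel $k$, and let $\mathbb E_0$ refer to this group having no hidden channel. By the chain rule, the KL divergence from the second law of the full transcript to the first is at most $4\epsilon^2\mathbb E_0S_k$. Pinsker's inequality and concavity give

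$$\frac1{K'}\sum_{k\le K'}\mathbb E_kS_k\le M'T\Big(\frac1{K'}+\epsilon\sqrt{2M'T/K'}\Big).$$

If $\epsilon^2M'T/K'\le1/32$, the right side is at most $3M'T/4$. The group's mean regret against its hidden channel is then at least $\epsilon T/4$.

We apply this in two ways. In both, the hidden channels form an $s$-plan.

- Take $s$ groups of size at most $2M/s$, with $K'=K$ and $\epsilon=\frac18\min\{1,\sqrt{sK/(MT)}\}$. The regret is at least $\frac1{32}\min\{T,\sqrt{sKT/M}\}$.
- For $s\ge2$, take singleton groups, with $K'=s$ and $\epsilon=\frac18\min\{1,\sqrt{s/T}\}$. The regret is at least $\frac1{32}\min\{T,\sqrt{sT}\}$.

For $s=1$, replace the second construction as follows. In each round, a fair coin common to all devices decides whether channel 1 or channel 2 pays 1, and every other channel pays 0. By Khintchine's inequality, the expected regret is at least $\sqrt{T/12}$.

The larger of the two bounds is at least the right side of (2). Some fixed reward table attains at least the average. ∎

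### B. Proof of Theorem 3.3

We switch off a channel's bias after a fixed number of plays. This technique is also used for high-probability lower bounds in [14].

Put $\tau=\lceil4T/K\rceil\le5T/K$ and $\epsilon=\sqrt{K/T}/256$. Draw independent uniform signs $\xi_k^m$ for $k<K$. Call channel $k<K$ *fresh* for device $m$ while that device has played it fewer than $\tau$ times. A fresh channel pays a Bernoulli reward of mean $1/2+\epsilon\xi^m_k$. All other rewards are Bernoulli with mean $1/2$.

Let $S_k^m\le\tau$ count the fresh plays of channel $k$ by device $m$. Fix all signs except $\xi^m_k$. The two resulting laws of the full transcript have KL divergence at most $16\epsilon^2\tau$. Pinsker's inequality gives $\mathbb E[\xi_k^mS_k^m]\le\frac\tau2\epsilon\sqrt{8\tau}$. Hence

$$\mathbb EG^m-\frac T2=\epsilon\sum_{k<K}\mathbb E[\xi_k^mS_k^m]\le\sqrt2K\epsilon^2\tau^{3/2}\le\frac{\epsilon T}{16}.$$

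For $k<K$, let the 2-plan $\sigma_k$ give device $m$ channel $k$ if $\xi_k^m=1$, and channel $K$ otherwise. At any time, a device has exhausted at most $T/\tau\le K/4$ channels. Averaged over $k$ and the signs, the plan's expected reward therefore exceeds $T/2$ by at least

$$\epsilon T\,\frac{(K-1)/2-K/4}{K-1}\ge\frac{\epsilon T}8.$$

So some fixed signs and some fixed $k$ give mean regret at least $\epsilon T/16=\sqrt{KT}/4096$. ∎

### C. Proof of Theorem 4.1

Assume $C\le T$. We omit the device index when it is clear. Let $N$ be the total number of reports, let $\nu^m$ be the number of segments closed by device $m$, and put $\nu=\sum_m\nu^m$. Let $\mathbb E_t$ denote expectation given everything up to and including step 1 of round $t$.

**Elementary bounds.** From $2\lambda D\le T\le D^2/(8n)$, we get $D\ge16n\lambda$. Also $Q\le\lambda$ and $\ln D\le\lambda$.

A device starts at most $2nT/L_j$ probes of scale $j$. It thus starts at most $T$ probes in all, and their rates $\rho_j$ sum to at most $Q/4$. In particular $N\le MT$, and each $\omega_k$ takes at most $\lambda$ values.

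Since $W=1+\eta\sum_ip_i\hat x_i+4\eta^2nQ\in[1,1+3\eta]$, we have

$$0\le b(t)\le3,\qquad\mathbb E_tb(t)\le\sum_ip_i(t)x_i(t)+4\eta nQ.\tag{5}$$

The bound $p_i\ge4\eta/3$ holds initially. It is preserved because $p_i(t+1)\ge(p_i(t)+4\eta^2)/(1+3\eta)$. Thus $u_i\le3/4$.

The top-scale slots have the single window $[1,T]$, so they always take part in step 5. Every closed segment is therefore longer than $C$. Consequently $C\nu^m\le T$ and $-T\le h[t]\le3T$.

*Lemma 6.1 (Concentration):* Let $\mathcal E_1$ be the event that, for all devices, play slots $i$ and intervals $J$,

$$u_i(J)-C\le b(J)-x_i(J)\le4u_i(J)+C.\tag{6}$$

For a probe slot $i$ of scale $j$ and *any* channel $k$, put $\hat r_{i,k}(t)=r_k(t)\mathbb 1\{\text{round }t\text{ has type }i\}/\rho_j$. Let $\mathcal E_2$ be the event that

$$|\hat r_{i,k}(J)-r_k(J)|\le C\tag{7}$$

for all devices, all such $i$ and $k$, and all intervals $J$ inside a window of scale $j$. Then $\Pr(\mathcal E_1^c)+\Pr(\mathcal E_2^c)\le2MKT^3e^{-\lambda}$.

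*Proof:* Put $y=f_i-1\ge0$. Then $\mathbb E_ty=\eta(x_i+4u_i)$. Using $u_i\le3/4$ and $D\ge20$,

$$\mathbb E_ty^2\le\eta^2(2/p_i+8u_i+16u_i^2)\le3\eta u_i.$$

As $1/(1+y)\le1-y+y^2$, it follows that

$$\mathbb E_tf_i\le e^{\eta(x_i+4u_i)},\qquad\mathbb E_tf_i^{-1}\le e^{-\eta(x_i+u_i)}.$$

Apply Markov's inequality to the two associated supermartingales. With probability at least $1-2e^{-\lambda}$,

$$\eta(x_i(J)+u_i(J))-\lambda\le\sum_{t\in J}\ln f_i(t)\le\eta(x_i(J)+4u_i(J))+\lambda.$$

The sum $\sum_{t\in J}\ln f_i(t)-\eta b(J)$ telescopes to the change of $\ln p_i$ over $J$. That change has magnitude at most $\ln D\le\lambda$, which gives (6).

The variables $\eta(\hat r_{i,k}(t)-r_k(t))$ are independent and centered. They have magnitude at most 1 and variance at most $\eta^2/\rho_j=1/L_j$. By $e^z\le1+z+z^2$ for $|z|\le1$, their sum over $J$ and its negative both have exponential moment at most $e$. So (7) fails with probability at most $2e^{1-2\lambda}\le e^{-\lambda}$.

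Union bounds finish the proof, since $nQ\le T/2$. ∎

*Lemma 6.2 (Earnings):* Every device satisfies

$$\mathbb EG^m\ge\mathbb E\,h^m[T]+\tfrac C2\,\mathbb E\nu^m-AQ.$$

*Proof:* Let $\varrho(t)\le1/2$ be the total rate of the probes running in round $t$. Let $\chi(t)$ indicate that a segment closes in that round. By (5), the conditional expected reward of round $t$ is at least

$$\mathbb E_t\Big[(1-\varrho)b+\sum_{\text{running}}\rho\hat r\Big]-4\eta nQ=\mathbb E_t\Big[h+(1-\varrho)C\chi+\sum_{\text{running}}\rho(\hat r-h)\Big]-4\eta nQ.$$

Summed over time, each probe contributes its rate times its final statistic $Z$. The statistic drops by at most 3 per round, so its final value is at least $-A-C-3\ge-2A$. The probes thus cost at most $2A\cdot Q/4$. Finally, $4\eta nQT\le QD/2\le AQ/2$. ∎

*Lemma 6.3 (Reports require closed segments):* $\Pr(\mathcal E_2^c)\le1/T$ and $\mathbb EN\le\lambda(2M+\mathbb E\nu)$.

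*Proof:* We proceed in three steps.

*Step 1: no play slot beats the hurdle.* Assume $\mathcal E_1$. Let $J$ lie inside a window in which play slot $i$ holds channel $k$. All segments that close in $J$, except possibly the first, lie inside $J$. Each of these has $u_i$-sum at least $C$. By (6),

$$h(J)\ge b(J)-C-u_i(J)\ge r_k(J)-2C.\tag{8}$$

*Step 2: the hurdle has a short description.* A *sketch* for device $m$ is a function $F$ on $\{0,\dots,T\}$ obtained by cutting this set into intervals, called pieces. On each piece, $F(t)=r^m_k[t]+z$ for some channel $k$ and some integer $z\in[-2T,3T]$. On $\mathcal E_1$, we claim that some sketch with $\nu^m+1$ pieces satisfies

$$-C\le h[t]-F(t)\le6C\qquad\text{for all }t.\tag{9}$$

Consider a segment that starts at $a$ and closes at $e$. For the final, unclosed segment, put $e=T+1$. The sets $\{a-1,\dots,e-1\}$ partition $\{0,\dots,T\}$, and we use them as pieces.

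If $e>a$, the segment was still open after round $e-1$. So some play slot $i$ held one channel $k$ throughout $[a,e-1]$ and had $u_i([a,e-1])<C$. On this interval $h=b$, and (6) gives

$$-C\le h([a,t])-r_k([a,t])\le5C\qquad(a\le t<e).$$

If $e=a$, choose any $k$. In both cases, $z=\lfloor h[a-1]-r_k[a-1]\rfloor$ proves (9).

*Step 3: double sampling.* Fix one sketch $F^m$ for each device, with $P$ pieces in total. A piece is specified by its device, first point, channel and integer. There are therefore at most $(12MKT^2)^P$ such families.

Call a draw of channel $k$ by device $m$ for window $I$ a *violator* if some prefix $[a,e]$ of $I$ satisfies

$$r^m_k([a,e])>F^m(e)-F^m(a-1)+9C.$$

Because the rewards are oblivious, the set of violating triples $(m,k,I)$ is deterministic once the family is fixed.

Pair each play draw with a probe draw of the same device and window, and reveal the pairs in chronological order. Given the past, the two draws are independent and are violators with the same probability $\epsilon$. The factor

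$$2^{\mathbb 1\{\text{probe draw is a violator}\}}\cdot\mathbb 1\{\text{play draw is not a violator}\}$$

has conditional mean $(1+\epsilon)(1-\epsilon)\le1$. Hence, with probability at least $1-2^{-\lambda P}$, either some play draw is a violator or fewer than $\lambda P$ probe draws are violators.

Let $\mathcal E_3$ be the event that this alternative holds for every family. Then

$$\Pr(\mathcal E_3^c)\le\sum_{P\ge1}(12MKT^22^{-\lambda})^P\le24MKT^22^{-\lambda}.$$

By Lemma 6.1 and the choice of $\lambda$, the event $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $1-1/T$.

On this event, take the sketches from Step 2, for which $P=M+\nu$. By (9), their increments differ from those of $h[\cdot]$ by at most $7C$. By (8), no play draw is a violator. By (7), a reporting probe has $r_k(J)-h(J)>16C$ on a prefix $J$ of its window, so its draw is a violator. Therefore $N\le\lambda(M+\nu)$ on this event.

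Since $N\le MT$ always holds, the bound on $\mathbb EN$ follows. ∎

Now fix an $s$-plan $\sigma$. For device $m$, put $k=\sigma(m)$ and $Y^m(t)=r^m_k[t]-h^m[t]$. Call a window $I$ *good* for this device if

$$r_k(I)-h(I)>18C\qquad\text{and}\qquad r_k(J)-h(J)\ge-A\ \text{ for every prefix }J\text{ of }I.$$

Call $I$ *stable* if $\omega_k$ has the same value at the start of $I$ and after the reports of its last round. Let $V^m$ count the good and stable windows of all scales, and put $V=\sum_mV^m$.

*Lemma 6.4 (A large deficit creates good windows):* In every run, $Y^m(T)\le A(V^m+\lambda)$.

*Proof:* Over at most $D$ consecutive rounds, at most one segment closes. So $Y$ rises by at most $D+C\le2C$ over such a stretch.

Let $y$ be an integer with $1\le y\le Y(T)/A$. Let $t_y$ be the first time at which $Y\ge yA$. Let $a_y$ be the last earlier time at which $Y\le(y-1)A$. Strictly between these times, $Y$ stays in the band $((y-1)A,\,yA)$. Since $A>4C$, we have $t_y-a_y>2D$.

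Let $a'$ be the least multiple of $D$ above $a_y$, and let $t'$ be the greatest multiple of $D$ below $t_y$. Then $a'<t'$ and $Y(t')-Y(a')\ge A-4C$.

The interval $(a',t']$ is a disjoint union of at most $2Q$ windows, at most two from each scale. On one of them, $Y$ rises by at least $(A-4C)/(2Q)>18C$. That window is good, because $Y$ stays in a band of width $A$ on $[a',t']$.

Different values of $y$ use disjoint bands and so give disjoint windows. The weight $\omega_k$ changes at most $\lambda-1$ times, so at most $\lambda-1$ of these windows are unstable. Thus $\lfloor Y(T)/A\rfloor\le V^m+\lambda-1$. ∎

*Lemma 6.5 (Good windows are rare):*

$$n\,\mathbb E[V\mathbb 1_{\mathcal E_2}]\le s\lambda(K+\mathbb EN)+\mathbb EN.$$

*Proof:* Suppose a probe drew channel $k$ when $\omega_k=w$. Call its report *timely* if $1+N_k\le2w$ after all reports of the reporting round have been counted.

Fix a device $m$, a window $I$ and a probe slot $i$ of the same scale. Put $k=\sigma(m)$. Let $H$ be the event that $\mathcal E_2$ holds, $I$ is good and stable, and this probe does not report.

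Generate every random choice of the protocol from its own independent seed. Define a *twin run* that uses the same seeds, except that this probe's draw is overwritten by $k$.

Observations made in rounds of type $i$ enter neither the weights nor any other probe, and the rewards are oblivious. A probe therefore affects the rest of the protocol's state only by reporting. On $H$, the two runs have the same hurdles and the same other reports, up to and including the round in which the twin probe stops.

The event $\mathcal E_2$ depends only on the round types, which the two runs share. On $H$, the twin statistic after a prefix $J$ is thus within $C$ of the value of $r_k(J)-h(J)$ in the original run. Since $I$ is good, the statistic never falls below $-A-C$, and it exceeds $17C$ by the end of $I$. The twin probe therefore reports.

Let $w$ be the value of $\omega_k$ at the start of $I$. Stability gives $1+N_k<2w$ in the original run through the end of $I$. The twin run adds one report, so this report is timely.

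The law of the twin run is the law of the real run reweighted by $\mathbb 1\{\text{the probe draws }k\}/q_k$, where $q_k$ is taken at the start of $I$. Hence

$$\Pr(H)\le\mathbb E\left[\frac{\mathbb 1\{\text{the probe draws }k\text{ and makes a timely report}\}}{q_k}\right].\tag{10}$$

Sum (10) over $m$, $I$ and $i$. Every window has $n$ probes, and only $N$ probes report in total. The left side therefore sums to at least $n\mathbb E[V\mathbb 1_{\mathcal E_2}]-\mathbb EN$.

On the right side, only the at most $s$ channels of the plan occur, each with at most $\lambda$ weight values. For a given channel $k$ and value $w$, there are at most $w$ timely reports, because each one raises $1+N_k$ by one within $[w,2w]$. Each such report has

$$1/q_k=\sum_l\omega_l/w\le(K+N)/w.$$

The right side thus sums to at most $s\lambda(K+\mathbb EN)$. ∎

**Completion of the proof.** We always have $Y^m(T)\le2T$, and $\Pr(\mathcal E_2^c)\le1/T$. Lemmas 6.4 and 6.5 give

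$$\sum_m\mathbb EY^m(T)\le\frac{2As\lambda}n(K+\mathbb EN)+A\lambda M+2M.$$

The choice of $n$ ensures that $sK/n\le M$ and $2As\lambda^2/n\le C/2$. Substituting the bound of Lemma 6.3,

$$\sum_m\mathbb EY^m(T)\le3A\lambda M+CM+2M+\tfrac C2\,\mathbb E\nu.$$

By Lemma 6.2, the total regret against $\sigma$ is at most

$$\sum_m\mathbb EY^m(T)-\tfrac C2\,\mathbb E\nu+MAQ.$$

The terms in $\mathbb E\nu$ cancel. Dividing by $M$ and maximizing over $\sigma$,

$$R_T(s)\le3A\lambda+C+2+AQ\le5A\lambda\le410\lambda^3D.$$

This proves (4), since $n=O(s\lambda^3(1+K/M))$. Finally, Lemma 6.3 and $\nu\le MT/C$ give $\mathbb EN\le M(2\lambda+T/(2D))\le M(2\lambda+\sqrt T)$. ∎
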